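# Inside-Outside Computation without a Backward Pass: Sweeps versus Memory in Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the outside phase of the generalized inside-outside computation can be replaced by a few concurrent runs of the inside phase. Consider a layered explanation graph of width $w$ and size $N$, with polynomial-size proof trees and $O(\log N)$-bit parameters. Then $w+1$ forward sweeps give the expected counts of all atoms to additive error $1/N$, using $\mathrm{poly}(w)N$ word operations and $\mathrm{poly}(w)\log N$ bits of memory. For belief propagation on a chain of length $T$ with $d$ states, $d$ sweeps suffice, and no invertibility or mixing is assumed. We also prove that this number is exact. For fixed $p<d$, every deterministic algorithm that reads each potential $p$ times on average needs $\Omega(T^{1/p})$ bits, even for a fixed finite set of potentials and a small constant error.

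## 1 Introduction

Belief propagation (BP) and the inside-outside (IO) algorithm both work in two phases. Sato [2007] showed that the phases correspond: on the explanation graph of a junction tree, collecting evidence computes inside probabilities and distributing evidence computes outside probabilities. One linear-time procedure thus serves Bayesian networks, hidden Markov models (HMMs) and probabilistic grammars. They also share its cost in memory. The second phase consumes the results of the first in reverse order, so the whole table is kept even when the first phase alone needs only a few numbers at a time.

The general remedy is *checkpointing*, which stores some values and recomputes the others [Griewank, 1992; Binder *et al.*, 1997; Grice *et al.*, 1997]. On a chain of length $T$, it reads each potential $p$ times and stores $O(pT^{1/p})$ messages. This tradeoff is essentially optimal among schemes that only store and recompute [Griewank and Walther, 2000]. Another remedy is to invert the message recursion [Khreich *et al.*, 2010]. This requires invertible matrices, and rounding errors can then grow exponentially with $T$. To our knowledge, no algorithm for arbitrary potentials has combined linear time with $T^{o(1)}$ bits of memory, even for a fixed number of states.

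In this paper we give such an algorithm and determine when checkpointing can be beaten.[1] Take a chain with $d$ states and $O(\log T)$-bit nonnegative potentials, and ask for all marginals to additive error $1/T$. For fixed $d\ge2$ and $p$, the memory needed by a deterministic algorithm is as follows.

| Reads per potential | Bits of memory | Attained by |
|---|---|---|
| $p<d$ | $T^{1/p}$, up to a factor $O(\log T)$ | checkpointing |
| $p\ge d$ | $\Theta(\log T)$ | Theorem 3.3, in linear time |

Thus the memory follows the checkpointing curve until the number of sweeps reaches the number of states, and then it collapses. The lower bound allows any order of reading, any order of output and any encoding of the memory. The upper bound extends to layered explanation graphs of width $w$ with polynomial-size proof trees, where $w+1$ sweeps suffice.

Our starting point is the description of outside probabilities as derivatives. It makes the second phase a *linear* backward recurrence whose coefficients the first phase produces in forward order. We solve this recurrence forward. Where it loses little information we invert it. Where it loses much, it nearly factors through a recurrence of smaller dimension, which we pass to another sweep running ahead.

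Section 2 fixes the definitions and the cost model. Section 3 proves the upper bounds, first in exact arithmetic and then in finite precision, and ends with the lower bound.

[1] Throughout, variables are discrete, explanation graphs are acyclic and the evidence has positive probability.

## 2 Background

### 2.1 Explanation graphs and inside-outside probabilities

An *explanation graph* for a goal $G$ [Sato and Kameya, 2001] is a list of definitions $H\Leftrightarrow W_1\vee\cdots\vee W_L$. Each $W_i$ is a conjunction of previously defined *tabled atoms* and of `msw` atoms, which are random choices with given probabilities called *parameters*. We assume the usual exclusiveness and independence conditions. Reading $\vee$ as addition and $\wedge$ as multiplication then gives the probability $\mathrm{inside}(H)$. The outside probability of $H$ is the derivative of $\mathrm{inside}(G)$ with respect to $\mathrm{inside}(H)$.

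The graph is *layered* if its definitions are listed in layers $1,\ldots,T$, those of layer $t$ mention only tabled atoms of layer $t-1$, and $G$ is in layer $T$. Its *width* $w$ is the largest number of atoms in a layer. Its *size* $N$ is its number of symbols. Any bottom-up evaluation that holds at most $w$ values at a time takes this form once we add definitions $H'\Leftrightarrow H$ to carry values along. We pad every layer to $w$ atoms with false atoms.

Let $x_t,y_t\in\mathbb R^w$ be the inside and outside probabilities of layer $t$. Then $x_t=f_t(x_{t-1})$ for a polynomial map $f_t$ with nonnegative coefficients. If $f_t'$ denotes its Jacobian and $e_G$ the unit vector of $G$, we have

$$y_T=e_G,\qquad y_t=f_{t+1}'(x_t)^{\top}y_{t+1}.\tag{1}$$

The *expected count* of the $i$-th atom of layer $t$ is

$$g_t(i)=x_t(i)\,y_t(i)/\mathrm{inside}(G).$$

It is the mean number of occurrences of that atom in a proof tree of $G$, with trees weighted by their probabilities.

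We write $D$ for a given bound on the number of occurrences of tabled atoms in any proof tree of any atom. If no tabled atom occurs twice in one tree, we may take $D=N$.

### 2.2 Junction trees and chains

In the explanation graph of a junction tree, the tabled atoms are the entries of the BP messages. Their expected counts are the posterior marginals of the separators [Sato, 2007].

A *chain* is the case where the tree is a path. It has variables $X_0,\ldots,X_T$ with values in $\{1,\ldots,d\}$ and nonnegative $d\times d$ *potentials* $\phi_1,\ldots,\phi_T$, which include the evidence. The posterior is proportional to $\prod_t\phi_t(X_{t-1},X_t)$. We denote the marginal of $X_t$ by $\gamma_t$. The forward messages are the row vectors $\alpha_0=(1,\ldots,1)$ and $\alpha_t=\alpha_{t-1}\phi_t$. In an HMM, $\phi_t$ is determined by the $t$-th observation.

### 2.3 Reads, sweeps and memory

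The input is read-only, the output is write-only, and everything else counts as memory. Input numbers are fractions of $b$-bit integers. A *read* is one scan of a layer or a potential. A *head* reads the input in increasing order, and its run over the whole input is a *sweep*. Several heads may be active at different positions.

For the lower bound, an algorithm with $S$ bits of memory is any deterministic machine with at most $2^S$ states. The state determines the next step. A step reads a potential and branches on it, writes a pair $(t,\tilde\gamma_t)$, changes state silently, or halts. Only reads are charged, and the machine may depend arbitrarily on $T$.

## 3 The outside phase as forward sweeps

A *recurrence* of dimension $m$ and length $n$ is a sequence of affine maps $F_1,\ldots,F_n$ of $m$-dimensional space, the last of which is constant. Its *solution* is given by

$$z_{n+1}=0,\qquad z_t=F_t(z_{t+1}).$$

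We write $F_{s:t}$ for $F_s\circ\cdots\circ F_t$, which is the identity if $t<s$, and use the same notation for other sequences. Eq. 1 is a recurrence of dimension $w$, and a head that computes inside probabilities produces its maps in increasing order. Our task is to produce the solution in that same order.

### 3.1 Exact arithmetic

**Proposition 3.1** *Over any field, the solution of a recurrence of dimension $m\ge1$ can be output in increasing order with $O(m^2)$ stored field elements and $O(m^4n)$ field operations and zero tests. The algorithm uses one main head and temporary copies of it. It reads each map at most $m+1$ times.* □

(Proof) Let $A_t$ be the linear part of $F_t$. Put $F_0=0$ and $z_0=0$. Suppose the main head is at $t<n$ and we know $z_t$. A copy of the head runs ahead to the least $s\ge t$ such that

$$\operatorname{rank}A_{t:s}=\operatorname{rank}A_{t+1:s}.\tag{2}$$

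Such an $s$ exists because $A_n=0$. We find any $v$ with $F_{t:s}(v)=z_t$, which is possible since $z_{s+1}$ is one. By Eq. 2 the two matrices have the same kernel, and this kernel contains $v-z_{s+1}$. Hence $F_{t+1:s}(v)=z_{t+1}$. We output this vector and discard the copy.

Now fix a position $r$. The copy started at $t<r$ reads $F_r$ only if Eq. 2 fails for $s=r-1$. The rank of $A_{t:r-1}$ is nondecreasing in $t$ and lies between $0$ and $m$. So the failure occurs for at most $m$ values of $t$. Each read costs $O(m^3)$ operations. Q.E.D.

For a small example, take the scalar maps $F_1(z)=\frac z2+\frac14$, $F_2(z)=\frac13$, $F_3(z)=\frac z2$ and $F_4(z)=\frac45$. The first copy reads $F_1,F_2$ and finds $z_1=\frac5{12}$. Inverting $F_1$ gives $z_2=\frac13$. Since $F_2$ is singular, a second copy reads $F_3,F_4$ and finds $z_3=\frac25$. Inverting $F_3$ gives $z_4=\frac45$. Every map is read twice.

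A head obtains $f_t$ and its Jacobian with $O(w)$ operations per symbol. Applying the proposition to Eq. 1 gives our first theorem.

**Theorem 3.1** *In exact arithmetic with zero tests, all outside probabilities of a layered explanation graph of width $w$ and size $N$ can be computed with $O(w^2)$ stored numbers, $O(w^4N)$ operations and at most $w+1$ reads of each layer.* □

Nonnegativity was not used, so the method also differentiates general layered arithmetic programs. However, exact numbers can have length proportional to $N$. Rounding them does not work either, because a contraction by $\frac12$ at every step costs one bit per inversion. A bound in bits requires a different algorithm.

### 3.2 Removing one dimension in finite precision

We identify the map $z\mapsto Az+c$ with the matrix $\left(\begin{smallmatrix}A&c\\0&1\end{smallmatrix}\right)$, whose determinant is $\det A$. We use the spectral norm $\|\cdot\|$ and the Euclidean norm $|\cdot|$.

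A sequence is *$\Lambda$-bounded* if $\|F_{s:t}\|\le\Lambda$ for all $s,t$. This implies $\Lambda\ge1$ and $|(z_t,1)|\le\Lambda$. To *round to $\eta$* means to round the entries of $A$ and $c$ to a fixed dyadic grid, so that the matrix moves by at most $\eta$. Zero entries stay zero.

**Lemma 3.1** *Let $F$ be a $\Lambda$-bounded sequence of length at most $n$.*

*(i) If $F_{s:t}$ is multiplied out from left to right and rounded to $\eta$ after each factor, the error is at most $n\Lambda\eta$.*

*(ii) If $\|\hat F_t-F_t\|\le\eta$ for all $t$ and $2n\Lambda\eta\le1$, then $\|\hat F_{s:t}-F_{s:t}\|\le2n\Lambda^2\eta\le\Lambda$.* □

(Proof) In (i), the error made at step $r$ is afterwards multiplied by $F_{r+1:t}$. For (ii), use induction on $t-s$ in

$$\hat F_{s:t}-F_{s:t}=\sum_{r=s}^t\hat F_{s:r-1}(\hat F_r-F_r)F_{r+1:t},$$

where the induction hypothesis gives $\|\hat F_{s:r-1}\|\le2\Lambda$. Q.E.D.

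Let $F$ be a rational $\Lambda$-bounded recurrence of dimension $m\ge1$. Given integers $h\ge1$ and $U\ge\max\{n,14m\Lambda\}$, put

$$\theta=U^{-(h+m+1)},\qquad\eta=\theta U^{-6},\qquad K=2m(h+m+5).$$

We describe a one-head procedure, the *reducer*, which turns $F$ into a recurrence of dimension $m-1$. It rounds all running products to $\eta$. By Lemma 3.1(i), they have error at most $\theta U^{-4}$ and norm at most $2\Lambda$.

**Segments.** The reducer multiplies successive maps until the rounded product has determinant of modulus at most $1/U$. The maps used form a *segment*, and a new product is started. The last segment ends at $n$ because $F_n$ is constant.

Recall that $|\det A-\det A'|\le m\max(\|A\|,\|A'\|)^{m-1}\|A-A'\|$. The exact product of a segment therefore has determinant of modulus at most

$$1/U+U^m\theta U^{-4}\le2/U\le U^{-1/2}.$$

**Blocks.** Every $K$ consecutive segments form a *block*, except that the last block may be shorter. Let $V_1,\ldots,V_r$ be the exact products of the blocks. The linear part of $V_j$ has least singular value at most $U^{-K/(2m)}=\theta U^{-4}$. This also holds for $V_r$, whose linear part is zero.

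The reducer keeps a second running product over each block. Call its final value $z\mapsto\tilde A_jz+c_j$. The least singular value of $\tilde A_j$ is at most $2\theta U^{-4}$.

**Factorization.** The reducer finds a row vector $u$ and an index $i$ such that

$$u_i=1,\qquad|u_k|\le1\ \text{ for all }k,\qquad|u\tilde A_j|\le2m\theta U^{-4}.$$

If $\tilde A_j$ is singular, it scales a left null vector. Otherwise it takes an entry of $\tilde A_j^{-1}$ of largest modulus and divides the row containing that entry by it. The last inequality holds because this modulus is at least $\|\tilde A_j^{-1}\|/m$.

Let $E_j:\mathbb R^m\to\mathbb R^{m-1}$ delete coordinate $i$. Let $J_j:\mathbb R^{m-1}\to\mathbb R^m$ insert $-\sum_{k\ne i}u_kv_k$ as coordinate $i$ of $(v_k)_{k\ne i}$. Then $E_jJ_j=I$ and $\|J_j\|\le\sqrt m$. Define

$$R_j(z)=E_j\tilde A_jz,\qquad L_j(v)=J_jv+c_j,\qquad\hat V_j=L_j\circ R_j.$$

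The linear part of $\hat V_j$ differs from $\tilde A_j$ only in row $i$, and there by $u\tilde A_j$. Thus $\|\hat V_j-V_j\|\le(2m+1)\theta U^{-4}\le\theta U^{-3}$. Lemma 3.1(ii) gives

$$\|\hat V_{j:l}-V_{j:l}\|\le\theta\qquad\text{for all }j,l.\tag{3}$$

**Output.** Put $L_{r+1}=0$. For $1\le j\le r$, the reducer emits the map $Y_j$ obtained by rounding $\hat Y_j=R_j\circ L_{j+1}$ to $\eta$. To emit $Y_j$ it reads no further than block $j+1$. It retains the *summaries* of its last three blocks, where the summary of block $j$ consists of $L_j$ and the rounded products of its segments.

**Lemma 3.2** *The sequence $Y_1,\ldots,Y_r$ is a $14m\Lambda$-bounded recurrence of dimension $m-1$. If $\tilde v_j$ is within $\theta$ of its $j$-th solution vector, then $L_j(\tilde v_j)$ is within $3m\theta$ of $z_a$, where $a$ is the first index of block $j$.* □

(Proof) The map $Y_r$ is zero, so $Y$ is a recurrence. Since $R_j(z)=E_j(\hat V_j(z)-c_j)$, we have

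$$\hat Y_{j:l}(v)=E_j\big(\hat V_{j:l}(L_{l+1}(v))-c_j\big)\qquad(j\le l).$$

By Eq. 3, the linear part has norm at most $2\Lambda\sqrt m$. The value at $0$ has norm at most $4\Lambda$, because $L_{l+1}(0)$ equals $\hat V_{l+1}(0)$ if $l<r$ and $0$ if $l=r$. Hence $\hat Y$ is $7m\Lambda$-bounded. By Lemma 3.1(ii), $Y$ is $14m\Lambda$-bounded and

$$\|Y_{j:l}-\hat Y_{j:l}\|\le2n(7m\Lambda)^2\eta\le\theta.$$

It follows that $\tilde v_j$ is within $2\theta$ of $\hat Y_{j:r}(0)$. Moreover $L_j(\hat Y_{j:r}(0))=\hat V_{j:r}(0)$, which is within $\theta$ of $z_a$ by Eq. 3. The total error is at most $2\theta\sqrt m+\theta\le3m\theta$. Q.E.D.

**Proposition 3.2** *Let $F$ be a rational $\Lambda$-bounded recurrence of dimension $m$ and length $n$. Let $h\ge1$ and $U\ge\max\{2,n,(14m)^m\Lambda\}$ be integers. An algorithm with $m+1$ heads outputs vectors $\tilde z_t$ with $|\tilde z_t-z_t|\le U^{-h}$. It outputs $\tilde z_t$ after one distinguished head, the main head, has read $F_t$ and before that head reads $F_{t+1}$.*

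*If $h=1$ and the entries of $F$ have $O(\log U)$ bits, the algorithm uses $\mathrm{poly}(m)\log U$ bits of memory and $\mathrm{poly}(m)\,n$ operations on $O(\log U)$-bit words.* □

(Proof) By induction on $m$. For $m=0$, one head outputs the empty vector after each map.

Let $m\ge1$. By Lemma 3.2, the induction hypothesis applies to $Y$ with the same $U$ and with $h+m+1$ in place of $h$. We run this *inner solver* as a coroutine. Each of its $m$ heads is supplied by its own reducer. Reducers are deterministic, so all heads see the same sequence. This uses $m$ heads on $F$, and we add a new main head. We process blocks $j=1,\ldots,r$ in three steps.

*Step 1: the end of the block.* Advance the inner solver until it has output $\tilde v_{\min(j+1,r)}$. The reducer behind its main head has read no further than block $j+2$. It therefore holds the summary of block $j$, and that of block $j+1$ if $j<r$.

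Let $z$ be the solution vector at the index just after block $j$. Put $\tilde z=L_{j+1}(\tilde v_{j+1})$ if $j<r$, and $\tilde z=0$ if $j=r$. By Lemma 3.2, $|\tilde z-z|\le3m\theta$.

*Step 2: the starts of the segments.* Apply the stored segment products to $\tilde z$, last one first, without rounding. This gives a vector $\tilde z_a$ for the first index $a$ of each segment. By Lemma 3.1(ii), each composition used is within $\theta$ of the exact one. Hence

$$|\tilde z_a-z_a|\le2\Lambda\cdot3m\theta+\theta\Lambda\le U\theta/2.$$

*Step 3: inside the segments.* The main head now reads block $j$. It recomputes the same rounded products as the reducer and so finds the same segments. Let $t$ lie in the segment starting at $a$, and let $\tilde F$ be the rounded product for $F_{a:t-1}$. The segment has not closed before $t$, so $|\det\tilde F|>1/U$. The linear part $\tilde A$ of $\tilde F$ therefore satisfies

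$$\|\tilde A^{-1}\|\le\|\tilde A\|^{m-1}/|\det\tilde A|\le U^m.$$

We output $\tilde z_t=\tilde F^{-1}(\tilde z_a)$. The vector

$$\tilde A(\tilde z_t-z_t)=(\tilde z_a-z_a)+\big(F_{a:t-1}(z_t)-\tilde F(z_t)\big)$$

has norm at most $U\theta/2+\theta U^{-4}\Lambda\le U\theta$. Thus $|\tilde z_t-z_t|\le U^{m+1}\theta=U^{-h}$.

To bound the cost, unroll the induction from $h=1$. At every level $h=O(m^2)$ and $K=O(m^3)$, and rounded entries have $O(m^2\log U)$ bits. There are $m+1$ solvers and $O(m^2)$ reducers. Each stores $O(m^3)$ matrices or vectors, handles at most $n$ maps, and spends $\mathrm{poly}(m)$ arithmetic operations per map.

We keep each unrounded vector over a common denominator. Applying one of the stored maps or an inverse then adds $\mathrm{poly}(m)\log U$ bits. An output passes through $O(m^4)$ such applications over all levels. So every integer fits in $\mathrm{poly}(m)$ words. Q.E.D.

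The proof depends on having two scales. A segment is short enough to be inverted accurately, and a block is long enough to forget one direction almost completely.

### 3.3 IO computation and BP in small space

**Theorem 3.2** *Consider a layered explanation graph of width $w$ and size $N$, with $b$-bit parameters and proof-size bound $D$. Let $0<\varepsilon<1$ and $\ell=b+\log(ND/\varepsilon)$. All expected counts can be computed to additive error $\varepsilon$ by $w+1$ forward sweeps, with $\mathrm{poly}(w)\,\ell$ bits of memory and $\mathrm{poly}(w)N$ operations on $O(\ell)$-bit words.* □

(Proof) Define

$$P_t(i,j)=\frac{x_t(i)}{x_{t+1}(j)}\cdot\frac{\partial x_{t+1}(j)}{\partial x_t(i)},$$

and put $P_t(i,j)=0$ if $x_{t+1}(j)=0$. In that case every monomial of $x_{t+1}(j)$ vanishes, and so does $x_t(i)\,\partial x_{t+1}(j)/\partial x_t(i)$. Eq. 1 therefore becomes the recurrence

$$g_T=e_G,\qquad g_t=P_tg_{t+1}.$$

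By the chain rule, $P_{s:t-1}(i,j)$ is the mean number of occurrences of atom $i$ of layer $s$ in a proof tree of atom $j$ of layer $t$. It is zero if the latter atom has probability zero. All these entries lie in $[0,D]$, so the recurrence is $\Lambda$-bounded with $\Lambda=wD+1$.

Each head computes the $x_t$ in floating point with unit roundoff $\delta$. There are no subtractions. A computed value is thus a sum over proof trees in which each weight is multiplied by $O(ND)$ factors from $[1-\delta,1+\delta]$. Zeros are exact, and the relative error is $O(ND\delta)$ when $ND\delta$ is small.

The same bound holds for $P_t(i,j)$. Its numerator is the sum of the monomials of $x_{t+1}(j)$, each multiplied by its degree in $x_t(i)$. The head accumulates these sums in $O(w^2)$ registers with $O(w)$ operations per symbol. Nonzero values lie within $2^{\pm O(bND)}$, so exponents have $O(\ell)$ bits.

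With mantissas of $O(\ell)$ bits, all heads deliver the same dyadic recurrence, each map being within $\varepsilon/(4T\Lambda^2)$ of the exact one. By Lemma 3.1(ii), this recurrence is $2\Lambda$-bounded and its solution is within $\varepsilon/2$ of $g$. Apply Proposition 3.2 with $h=1$ and

$$U=\big\lceil2^{\ell}\max\{T,\ 2/\varepsilon,\ 2(14w)^w\Lambda\}\big\rceil.$$

Since $\log U=O(\ell+w\log w)$, the stated bounds follow. Q.E.D.

The theorem applies to BP as follows. Take a binary junction tree whose separators have at most $d$ values. Let $s$ be its Strahler number, which is $1$ for a path and at most $1+\log_2$ of the number of leaves. If its nodes are listed in the order of Sethi and Ullman [1970], collecting evidence holds at most $s$ messages between steps. Then $w\le ds$ and $D\le N$, so $ds+1$ sweeps give all separator marginals.

For chains, normalization saves one more sweep.

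**Theorem 3.3** *Consider a chain of length $T$ with $d$ states and arbitrary nonnegative $b$-bit potentials. Let $0<\varepsilon<1$ and $\ell=b+\log(dT/\varepsilon)$. The marginals $\gamma_0,\ldots,\gamma_T$ can be computed to additive error $\varepsilon$ by $d$ forward sweeps, with $\mathrm{poly}(d)\,\ell$ bits of memory and $\mathrm{poly}(d)T$ operations on $O(\ell)$-bit words.* □

(Proof) Put $Q_t(i,j)=\alpha_{t-1}(i)\phi_t(i,j)/\alpha_t(j)$, and use $1/d$ when $\alpha_t(j)=0$. Then $Q_t$ is column-stochastic and $\gamma_{t-1}=Q_t\gamma_t$. The last marginal $\gamma_T$ is $\alpha_T$ normalized.

Represent a distribution by its first $d-1$ coordinates. A column-stochastic matrix $Q$ then acts as the affine map with linear entries $Q(i,j)-Q(i,d)$ and constant entries $Q(i,d)$. These lie in $[-1,1]$. Products of column-stochastic matrices are column-stochastic, so we obtain a $d$-bounded recurrence of dimension $d-1$ and length $T+1$.

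The heads compute the $Q_t$ without subtraction, with relative error $O(dT\delta)$. We conclude as in Theorem 3.2, using $\varepsilon/d$ in place of $\varepsilon$ so that the omitted coordinate is also accurate. Q.E.D.

### 3.4 A hard family of chains

Fix integers $p\ge1$ and $B\ge2$, and let $T=B^p$. The states are $1,\ldots,p+1$. If $d>p+1$, the extra states get zero rows and columns.

For $1\le j\le p$, cut $\{1,\ldots,T\}$ into *intervals of level $j$*, each of length $B^{p-j+1}$. Level 1 is the whole chain, and an interval of level $j<p$ has $B$ children. An input is specified by two kinds of data:

- Each interval is either unmarked or carries a *mark* at one of its positions.
- Each position $t$ has a bit $s_t$.

Let $o_t$ be the parity of the bits from the start of the level-$p$ interval containing $t$ through $t$, and put $o_0=0$.

Define distributions $\pi_{p+1}=e_{p+1}$ and $\pi_j=\frac23e_j+\frac13\pi_{j+1}$, where the $e_j$ are unit vectors. We use the following matrices, for $1\le j\le p$.

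- $C_j$ agrees with the identity in rows $i<j$, and its rows $i\ge j$ equal $\pi_j$.
- $M_j$ is diagonal, with entry $1$ for $i<j$, entry $\frac54$ for $i=j$ and entry $\frac12$ for $i>j$.
- $\sigma$ is the permutation matrix exchanging $p$ and $p+1$.

Let $j$ be the least level at which an interval starts at $t$. Put

$$\psi_t=C_j\prod_{i:\ \text{a level-}i\text{ mark is at }t}M_i,\qquad\phi_t=\sigma^{o_{t-1}}\psi_t\,\sigma^{o_t},$$

omitting $C_j$ if no interval starts at $t$.

The potentials $\phi_t$ come from a finite set that depends only on $p$, and their entries have $O(p)$ bits. After scaling them by a common constant and adding one unused symbol, we may regard them as the matrices of a single HMM that emits on transitions.

**Lemma 3.3** *(i) If there is no level-$p$ mark at $t$, then $\phi_t=\psi_t\sigma^{s_t}$.*

*(ii) The entries of $\gamma_t$ are multiples of $6^{-p}$ for $t\ge1$. The vector $\gamma_t$ determines $o_t$, and it determines which of the intervals containing $t$ are marked.* □

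(Proof) (i) If an interval starts at $t$, then $o_t=s_t$. Also $\sigma\psi_t=\psi_t$, because rows $p$ and $p+1$ of $C_j$ agree. Otherwise $\psi_t$ is a product of matrices $M_i$ with $i<p$, and these commute with $\sigma$.

(ii) First use the potentials $\psi_t$. Put $a_I=\frac56$ if the interval $I$ is marked and $a_I=\frac23$ if it is not. Let $I$ have level $j$. A path of positive weight does one of three things throughout $I$: it stays at one state below $j$, it stays at $j$, or it stays above $j$. The level-$j$ factor of the distribution drawn at the start of $I$, together with the mark of $I$, contributes $1$, $a_I$ or $1-a_I$ respectively. Here we use $\frac23\cdot\frac54=\frac56$ and $\frac13\cdot\frac12=\frac16$.

The path weights are therefore the probabilities of the following process. An interval $I$ of level $j$ chooses state $j$ with probability $a_I$. Otherwise it lets its children choose independently, or takes state $p+1$ if $j=p$. If $I_1\supset\cdots\supset I_p$ are the intervals containing $t$, the marginal at $t$ gives

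$$a_{I_j}\prod_{i<j}(1-a_{I_i})\ \text{ to state }j\le p,\qquad\prod_{i\le p}(1-a_{I_i})\ \text{ to state }p+1.$$

Passing from $\psi$ to $\phi$ exchanges the last two entries exactly when $o_t=1$. Since $a_{I_p}>\frac12$, their order reveals $o_t$. The entries then reveal $a_{I_1},\ldots,a_{I_p}$ in turn. Q.E.D.

### 3.5 Fewer sweeps need polynomial memory

**Theorem 3.4** *Let $1\le p<d$, $T=B^p$ and $\varepsilon<6^{-p}/2$. Suppose a deterministic algorithm with $S\ge1$ bits of memory outputs all marginals, in any order and to additive error $\varepsilon$, on every chain of Subsection 3.4. Then on one of these chains it makes at least*

$$(p+1)\left(1-2\sqrt{S/B}\right)T$$

*reads. In particular, if it always makes at most $pT$ reads, then $S\ge T^{1/p}/\big(4(p+1)^2\big)$.* □

(Proof) Put $\mu=\sqrt{S/B}$. We may assume $\mu\le\frac12$, since otherwise the bound is trivial. Choose the input at random. Each interval is independently marked with probability $\mu$, at a uniform position. The bits $s_t$ are independent and uniform.

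We decode each written vector to the nearest of the vectors described in the proof of Lemma 3.3(ii). A write for $t$ then asserts a value of $o_t$ and asserts which intervals containing $t$ are marked. On an actual run all assertions are right.

Let $\tau(I)$ be the time of the first write for a position in $I$. For a position $t$ in $I_1\supset\cdots\supset I_p$, the times $\tau(I_1)\le\cdots\le\tau(I_p)$ cut the run into periods $0,\ldots,p$. We say that $t$ *misses* a period if $t$ is not read during it. The number of reads is at least $(p+1)T$ minus the number of misses. It thus suffices to show, for each $j$, that the expected number of positions missing period $j$ is at most $2\mu T$.

*Period $0$.* If the level-1 interval is unmarked, every position is read before $\tau(I_1)$. Otherwise we could put its mark at an unread position. This would change no other potential and would make the write at $\tau(I_1)$ wrong. The expected number of misses is at most $\mu T$.

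*Period $j$, for $1\le j<p$.* Fix an interval $V$ of level $j$. Condition on all random choices except the marks of its children. A read at a position in a child then reveals at most whether that child's mark is there. We reveal this fact at every such read.

Start the algorithm in an arbitrary fixed memory state $c$. When it first writes for a position in a child $I$, define $f_I$ as follows. If the mark of $I$ has been seen, $f_I=0$. Otherwise $f_I$ is the fraction of $I$ not yet read in this run. In the second case, the conditional probability that $I$ is marked is

$$\frac{\mu f_I}{1-\mu+\mu f_I}\in[\mu f_I,\ \mu].$$

Since $\mu\le\frac12$, in both cases the assertion about $I$ is right with conditional probability at most $1-\mu f_I\le e^{-\mu f_I}$.

After this write we reveal the mark of $I$ completely. By independence, this tells us nothing about the other children. Hence the product

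$$\prod_{I\ \text{written so far}}\mathbf 1[\text{the first assertion about }I\text{ is right}]\;e^{\mu f_I}$$

is a nonnegative supermartingale. It changes at most $B$ times, and its final value $Z_c$ satisfies $\mathbb E Z_c\le1$.

Now let $f_I$ refer to the actual run, continued from its state at time $\tau(V)$. That state is one of at most $2^S$ states, and all its assertions are right. Therefore

$$\mathbb E\exp\Big(\mu\sum_If_I\Big)\le\sum_c\mathbb EZ_c\le2^S.$$

Jensen's inequality gives $\mathbb E\sum_If_I\le S/\mu=\mu B$. An unmarked child $I$ has exactly $f_I|V|/B$ misses in this period, and the expected number of marked children is $\mu B$. So $V$ has at most $2\mu|V|$ expected misses. We sum over $V$.

*Period $p$.* Fix an interval $I$ of level $p$. Condition on everything except its $B$ bits, and suppose $I$ is unmarked. By Lemma 3.3(i), a read at $t\in I$ reveals at most $s_t$. Potentials outside $I$ do not depend on these bits, because the next interval starts with some $C_j$ and $\sigma C_j=C_j$.

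Run the algorithm from a fixed state $c$ until it has written for every position of $I$. Let $f$ be the number of positions of $I$ then unread. The first writes for these positions assert all $o_t$ in $I$, and hence all $s_t$. They are all right with conditional probability at most $2^{-f}$.

Let $Z_c=2^f$ if they are all right. Let $Z_c=0$ if they are not, or if the run never completes these writes. Then $\mathbb EZ_c\le1$. Summing over $c$ as before, the actual run from time $\tau(I)$ has $\mathbb E2^f\le2^S$, so $\mathbb Ef\le S$. Allowing for the case that $I$ is marked, it has at most $S+\mu B\le2\mu B$ expected misses. We sum over $I$. Q.E.D.

We now compare this bound with checkpointing. That method cuts the chain into $\lceil T^{1/p}\rceil$ pieces and uses one sweep to store the forward messages at their left ends. It then treats the pieces recursively from right to left, carrying the backward message along. At the $p$-th read it stores a whole piece. It performs no subtractions, so for $O(\log T)$-bit entries and error $1/T$ it needs $O(pT^{1/p}d^2\log(dT))$ bits.

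**Corollary 3.1** *Consider deterministic algorithms that compute all marginals to additive error $1/T$ on chains of length $T$ with $d\ge2$ states and $O(\log T)$-bit entries.*

*(i) Fix $d$ and an integer $p\ge1$, and allow $pT$ reads. If $p<d$, the least memory is between $\Omega(T^{1/p})$ and $O(T^{1/p}\log T)$ bits. If $p\ge d$, it is $\Theta(\log T)$ bits.*

*(ii) There is an absolute constant $c$ such that, whenever $(d\log T)^c\le S\le T/16$, the least number of reads with $S$ bits of memory is*

$$\Theta\!\left(T\cdot\min\left\{d,\ \frac{\log T}{\log S}\right\}\right),$$

*with absolute implied constants.* □

(Proof) Appending identity potentials does not change earlier marginals. So Theorem 3.4 applies to a prefix of length $B^p$, where $B=\lfloor T^{1/p}\rfloor$. If $B\ge16$, the error $1/T\le16^{-p}$ is small enough.

(i) Here $B^p=(1-o(1))T$, so for $p<d$ the theorem forces $S=\Omega(B)$. For every $p$, writing $T$ different positions needs $T$ memory states. The upper bounds come from checkpointing and Theorem 3.3.

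(ii) Take $p=\min\{d-1,\lfloor\log T/\log(16S)\rfloor\}$. Then $p\ge1$ and $B\ge16S\ge p$, so $B^p\ge T/(1+1/B)^p\ge T/e$. Theorem 3.4 gives at least $(p+1)T/(2e)$ reads. For the upper bound, use either Theorem 3.3 or checkpointing with $\lceil2\log T/\log S\rceil$ reads per potential. Both fit in $S$ bits when $c$ is large enough. Q.E.D.

A chain with $w$ states has a layered explanation graph of width $w$. The number of sweeps in Theorem 3.2 is therefore within one of the optimum.

## 4 Conclusion

For layered explanation graphs of fixed width, with polynomial-size proof trees and parameters of logarithmic length, we have computed all expected counts to inverse-polynomial error in linear time and logarithmic space (Theorem 3.2). For deterministic BP on chains with a fixed number $d$ of states, logarithmic space takes exactly $d$ sweeps, and with fewer sweeps checkpointing is optimal up to a logarithmic factor (Theorems 3.3 and 3.4, Corollary 3.1).

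Besides checkpointing, the nearest earlier methods are those that run a recursion against its natural direction by inversion. Khreich *et al.* [2010] do so for HMMs, and Krylov *et al.* [2024] for gradients of invertible networks. Our algorithms also handle singular and badly conditioned steps. Miklós and Meyer [2005] use memory independent of $T$ to compute the totals needed for Baum-Welch training, but not the individual marginals.

Three ideas in our proofs have precedents. The look-ahead in Proposition 3.1 is a linear-algebraic analogue of the way a two-way automaton recovers an earlier state [Hopcroft and Ullman, 1967]. The induction on dimension resembles the construction of factorization forests [Simon, 1990]. The summation over memory states in Theorem 3.4 follows Borodin and Cook [1982].

Our bounds are asymptotic in the length, and the polynomials in the width have high degree. Corollary 3.1(ii) shows that, in its range, checkpointing makes an optimal number of reads up to a constant factor once $d$ exceeds $\log T/\log S$. It remains open to lower those polynomials, to obtain relative error in the same space, and to find the exact number of sweeps for bounded-error randomized algorithms.

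## References

[Binder *et al.*, 1997] J. Binder, K. Murphy, and S. Russell. Space-efficient inference in dynamic probabilistic networks. In *Proceedings of the 15th International Joint Conference on Artificial Intelligence (IJCAI'97)*, pages 1292–1296, 1997.

[Borodin and Cook, 1982] A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing*, 11(2):287–297, 1982.

[Grice *et al.*, 1997] J. A. Grice, R. Hughey, and D. Speck. Reduced space sequence alignment. *Computer Applications in the Biosciences*, 13(1):45–53, 1997.

[Griewank, 1992] A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optimization Methods and Software*, 1(1):35–54, 1992.

[Griewank and Walther, 2000] A. Griewank and A. Walther. Algorithm 799: Revolve. *ACM Transactions on Mathematical Software*, 26(1):19–45, 2000.

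[Hopcroft and Ullman, 1967] J. E. Hopcroft and J. D. Ullman. An approach to a unified theory of automata. *Bell System Technical Journal*, 46(8):1793–1829, 1967.

[Khreich *et al.*, 2010] W. Khreich, E. Granger, A. Miri, and R. Sabourin. On the memory complexity of the forward-backward algorithm. *Pattern Recognition Letters*, 31(2):91–99, 2010.

[Krylov *et al.*, 2024] D. Krylov, A. Karamzade, and R. Fox. Moonwalk: Inverse-forward differentiation. arXiv preprint, 2024.

[Miklós and Meyer, 2005] I. Miklós and I. M. Meyer. A linear memory algorithm for Baum-Welch training. *BMC Bioinformatics*, 6:231, 2005.

[Sato, 2007] T. Sato. Inside-outside probability computation for belief propagation. In *Proceedings of the 20th International Joint Conference on Artificial Intelligence (IJCAI'07)*, 2007.

[Sato and Kameya, 2001] T. Sato and Y. Kameya. Parameter learning of logic programs for symbolic-statistical modeling. *Journal of Artificial Intelligence Research*, 15:391–454, 2001.

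[Sethi and Ullman, 1970] R. Sethi and J. D. Ullman. The generation of optimal code for arithmetic expressions. *Journal of the ACM*, 17(4):715–728, 1970.

[Simon, 1990] I. Simon. Factorization forests of finite height. *Theoretical Computer Science*, 72(1):65–94, 1990.
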